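# The Maximal Halfspace Depth of Dirichlet, Logistic-normal and Normalized Self-decomposable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain the maximal halfspace depth, and all halfspaces that realize it, for a class of distributions on the simplex containing every permutation-invariant Dirichlet, logistic-normal and normalized inverse Gaussian distribution. The formula extends to the segments joining the median to the vertices, and to models without permutation invariance. We also show that unimodality at zero, under which the formula was stated earlier, is not sufficient once there are at least eight components.

*Keywords:* Dirichlet distribution, Grünbaum's inequality, Halfspace depth, Logistic-normal distribution, Self-decomposability

## 1. Introduction

For a random $k$-vector $X$ with distribution $P$, the halfspace depth of Tukey (1975) is
$$HD(\theta,P)=\inf_{u\neq0}P[u'(X-\theta)\geq0].$$
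Its upper level sets are convex, and the barycentre of its maximizers is the Tukey median (Rousseeuw and Ruts, 1999). Standard models for compositional data take the form
$$X=(V_1,\ldots,V_k)'/(V_1+\cdots+V_k),\qquad k\geq2,\tag{1}$$
with independent positive $V_i$'s, so that $X$ lies in the probability simplex $\mathcal D_k$. Write $P_{k,F}$ for the law of $X$ when all $V_i$'s have distribution function $F$. Paindaveine and Van Bever (2017) showed that its Tukey median is $\mu_k=k^{-1}1_k$. Their Theorem 2 states that
$$HD(\mu_k,P_{k,F})=h_{k,F}:=P[X_1\geq1/k]\tag{2}$$
for all $F$ in the class $\mathcal F$ of laws on $(0,\infty)$ with a non-increasing density. For symmetric Dirichlet distributions, this restricts the parameter to $\alpha\leq1$. They asked whether (2) extends to $\alpha>1$ and to further distributions, and whether the depth can be computed at other points.

Their proof treats a positive linear combination of the $V_i$'s as unimodal at zero, which already fails for the sum of two exponential variables. The step is harmless for $k\leq3$, but we will see that (2) is false in $\mathcal F$ for every $k\geq8$. The other results we know of come from convex geometry. For $\alpha=1$, (2) follows from the inequality of Grünbaum (1960). For $\alpha>1$, the version of that inequality for $s$-concave measures (Myroshnychenko et al., 2018; Fradelizi et al., 2025) only gives the lower bound $(1-1/(k\alpha))^{k\alpha-1}$.

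Here we prove (2) for all $\alpha>0$, for a nonparametric class of self-decomposable laws $F$, and for all lognormal $F$. We also find the minimizing halfspaces and the depth between the median and each vertex. Outside the lognormal case, we allow unequal parameters.

Our method differentiates a tail probability with respect to the coefficients of a linear combination and then exploits unimodality. For positive combinations of gamma variables, this approach is due to Bock et al. (1987) and Székely and Bakirov (2003); see also Roosta-Khorasani and Székely (2015) and Yu (2017). Lemmas 3 and 4 below make it work for other laws and for coefficients of both signs.

Section 2 introduces the models. Section 3 contains the results and their proofs. Section 4 gives some numerical values and lists what remains open.

## 2. Preliminaries

Let $\mathcal K$ be the set of non-increasing functions $\kappa:(0,\infty)\to(0,\infty)$ with $m:=\int_0^\infty\kappa(x)\,dx<\infty$. For $\kappa\in\mathcal K$, let $F_\kappa$ be the law with Laplace transform
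$$s\mapsto\exp\Big(-\int_0^\infty(1-e^{-sx})\frac{\kappa(x)}x\,dx\Big).$$
It has mean $m$, is self-decomposable and has support $[0,\infty)$ (Sato, 1999, Corollary 15.11 and Theorem 24.10). Clearly, $F_{v\kappa}*F_{w\kappa}=F_{(v+w)\kappa}$. Every lognormal law is a generalized gamma convolution (Thorin, 1977), hence is of the form $F_\kappa$ with a completely monotone $\kappa\in\mathcal K$.

We consider (1) with independent $V_i\sim F_{w_i\kappa}$, where $w_1,\ldots,w_k>0$. Put $K(x)=\int_x^\infty\kappa(y)\,dy$. We work under either of the following conditions.

**(A)** The function $y\mapsto\log K(e^y)$ is concave on $\mathbb R$, and the $w_i$'s are arbitrary.

**(B)** The law $F_\kappa$ is lognormal, and $w_1=\cdots=w_k=1$.

Let $\mathcal G$ be the class of laws $F_\kappa$ allowed by (A) or (B). Condition (B) produces all non-degenerate permutation-invariant logistic-normal distributions (Aitchison and Shen, 1980).

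Condition (A) holds when $x\kappa(x)/K(x)$ is non-decreasing, a property known as increasing generalized failure rate. It holds for $\kappa(x)=cx^{-\gamma}e^{-\beta x}$ with $c,\beta>0$ and $0\leq\gamma<1$, because then
$$\frac{K(x)}{x\kappa(x)}=\int_1^\infty u^{-\gamma}e^{-\beta x(u-1)}\,du.$$
Taking $\gamma=0$ gives all Dirichlet distributions, and $\gamma=1/2$ gives the normalized inverse Gaussian distributions of Lijoi et al. (2005). Heavy tails are allowed too, as shown by $\kappa(x)=c(1+x)^{-\gamma}$, $\gamma>1$.

Differentiating the Laplace transform gives the classical size-bias identity
$$E[V_i\,g(V_i)]=w_i\int_0^\infty\kappa(x)\,E[g(V_i+x)]\,dx\tag{3}$$
for $g(v)=e^{-sv}$, hence for all bounded or nonnegative Borel functions $g$. It shows that $E[X_i]/w_i$ does not depend on $i$, so that
$$\mu:=E[X]=(w_1,\ldots,w_k)'/\bar w,\qquad \bar w=w_1+\cdots+w_k.$$

For $a\in\mathbb R^k\setminus\{0\}$, let $S_a=\sum_ia_iV_i$ and $p(a)=P[S_a\geq0]$. Linear combinations of independent self-decomposable variables are self-decomposable, so the following result applies to $S_a$.

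**Lemma 1** (Yamazato, 1978; Sato, 1999, Theorems 27.13 and 53.1). *A non-degenerate self-decomposable law on $\mathbb R$ has a density that, for some $s_0$, is non-decreasing on $(-\infty,s_0)$ and non-increasing on $(s_0,\infty)$.*

Denote this density of $S_a$ by $f_a$. Since $S_a$ has no atoms, $p$ is continuous on $\mathbb R^k\setminus\{0\}$.

## 3. Main results

We begin with the permutation-invariant case. Halfspaces are identified with their intersections with $\mathcal D_k$, and $e_1,\ldots,e_k$ are the vertices of $\mathcal D_k$.

**Theorem 1.** *Let $F\in\mathcal G$ and $k\geq2$. Then $\mu_k$ is the unique deepest point of $P_{k,F}$, and*
$$HD(\mu_k,P_{k,F})=P[X_1\geq1/k].$$
*This depth is realized by the $k$ halfspaces $\{x_i\geq1/k\}$ and by no other.*

We will derive this from a more general statement.

**Theorem 2.** *Assume (A) or (B), label the components so that $w_1=\min_iw_i$, and let $P$ be the law of $X$. Then, for every $t\in[0,1)$,*
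$$HD\big((1-t)\mu+te_1,P\big)=P\big[X_1\geq(1-t)w_1/\bar w+t\big].$$
*For $t=0$, the minimizing halfspaces are exactly the sets $\{x_i\geq w_i/\bar w\}$ with $w_i=w_1$.*

The proofs rest on four lemmas. For $a\neq0$, define
$$\psi_a(c)=\int_0^\infty\kappa(x)f_a(-cx)\,dx\quad(c\neq0),\qquad \psi_a(0)=m\min\{f_a(0-),f_a(0+)\},$$
where $\psi_a(0)$ may be infinite. Note that $\psi_{-a}(-c)=\psi_a(c)$. The first lemma needs neither (A) nor (B).

**Lemma 2.**

*(i) The map $(a,c)\mapsto\psi_a(c)$ is finite and continuous on $\{a\neq0,\ c\neq0\}$.*

*(ii) If $b_i=0$ whenever $a_i=0$, then the derivative of $\varepsilon\mapsto p(a+\varepsilon b)$ at zero is $\sum_{i:b_i\neq0}b_iw_i\psi_a(a_i)$.*

*(iii) The map $a\mapsto\psi_a(0)$ is lower semicontinuous.*

*(iv) If $a_i>0>a_\ell$, then $\min\{\psi_a(a_i),\psi_a(a_\ell)\}<\psi_a(0)$.*

**Proof of Lemma 2.** (i) Extend $\kappa$ by zero to $(-\infty,0]$. We show that
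$$\Psi(a,c,s):=\int_0^\infty\kappa(x)f_a(s-cx)\,dx=\frac1{|c|}E\Big[\kappa\Big(\frac{s-S_a}c\Big)\Big]$$
is finite and jointly continuous for $a\neq0$, $c\neq0$, $s\in\mathbb R$. If $\kappa$ is bounded, apply dominated convergence to the last expression, using that $\kappa$ has at most countably many discontinuities and $S_a$ has no atoms.

If $\kappa$ is unbounded, choose $\delta>0$ with $w_i\kappa(\delta)\geq2$ for all $i$. Then, as $|\xi|\to\infty$,
$$|E[e^{\mathrm i\xi V_i}]|\leq\exp\Big(-2\int_0^\delta\frac{1-\cos\xi x}x\,dx\Big)=O(\xi^{-2}).$$
By Fourier inversion, $f_a(s)$ is jointly continuous in $(a,s)$, and $\sup_sf_a(s)$ is locally bounded in $a$. Dominated convergence now applies to the first expression for $\Psi$.

(ii) Let $H_n$ be a smooth distribution function of a law supported in $[-1/n,1/n]$. By (3), for $\varepsilon$ near zero,
$$\frac d{d\varepsilon}E[H_n(S_{a+\varepsilon b})]=\sum_{i:b_i\neq0}b_iw_i\int H_n'(s)\,\Psi(a+\varepsilon b,a_i+\varepsilon b_i,s)\,ds.$$
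As $n\to\infty$, each integral tends to $\psi_{a+\varepsilon b}(a_i+\varepsilon b_i)$, uniformly for $\varepsilon$ near zero. Since $E[H_n(S_{a+\varepsilon b})]\to p(a+\varepsilon b)$, the claim follows.

(iii)–(iv) By Lemma 1, after replacing $a$ with $-a$ if necessary, $f_a$ is non-increasing on $(0,\infty)$ and $f_a(0+)\leq f_a(0-)$. Then $\psi_a(0)=mf_a(0+)$ and $P[0<S_a<\delta]\leq\delta f_a(0+)$. Letting $\delta\to0$ for the reverse inequality, we obtain
$$\psi_a(0)=\sup_{\delta>0}\frac m\delta\min\{P[-\delta<S_a<0],\,P[0<S_a<\delta]\}.$$
This formula is invariant under $a\mapsto-a$, so it holds for all $a\neq0$. It exhibits $\psi_a(0)$ as a supremum of continuous functions, which proves (iii).

With the same choice of sign, suppose that $a$ has entries of both signs. Then $P[S_a>0]>0$, so $f_a(0+)>0=f_a(\infty)$. As $\kappa$ is positive, $\psi_a(c)<mf_a(0+)$ for every $c<0$, which proves (iv). $\square$

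The next lemma is only needed under (B). Its last step, which smooths by a totally positive kernel, follows the treatment of two gamma variables by Diaconis and Perlman (1990); see Proposition 1 in Yu (2017).

**Lemma 3.** *Let $V_1,V_2$ be i.i.d. lognormal with mean $m$, and let $W=a_1V_1+a_2V_2$ with $a_1>a_2>0$. Put $B_i(s)=E[(V_i-m)\mathbb I[W>s]]$. Then, on $(0,\infty)$, we have $0<B_2<B_1$, and $B_2/B_1$ is non-increasing.*

**Proof of Lemma 3.** Let $2\tau$ be the variance of $\log V_1$. Write $W=e^T\cosh Z$, where
$$T=\tfrac12\log(4a_1a_2V_1V_2),\qquad Z=\tfrac12\log\frac{a_1V_1}{a_2V_2}$$
are independent normal variables with variance $\tau$, and $\zeta:=E[Z]/\tau>0$. Weighting the probability measure by $V_i/m$ shifts $\log V_i$ by $2\tau$. This moves $(T,Z)$ to $(T+\tau,Z+\tau)$ for $i=1$, and to $(T+\tau,Z-\tau)$ for $i=2$. Hence
$$B_1(s)=mE[b_+(\log s-T)],\qquad B_2(s)=mE[b_-(\log s-T)],\tag{4}$$
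where
$$b_\pm(r)=P[\cosh Z\leq e^r]-P[\cosh(Z\pm\tau)\leq e^{r-\tau}].$$
Both functions vanish for $r\leq0$, and $b_+=b_->0$ on $(0,\tau]$.

For $r>\tau$, define $x,y>0$ by $\cosh x=e^{r-\tau}$ and $\cosh y=e^r$, so that $x$ increases with $r$. The quantity $\delta(x):=y-x-\tau$ is positive because $\cosh(x+\tau)<e^\tau\cosh x$. It is decreasing because $dy/dx=\tanh x/\tanh y<1$. With $\varphi$ the density of $Z$, we have
$$b_\pm=J+I_\pm,\qquad J=P[x+\tau<|Z|\leq y],\qquad I_\pm=\int_{x-\tau}^{x+\tau}\varphi(\pm v)\,dv.$$
The odd function $D(v)=\varphi(v)-\varphi(-v)$ is a positive multiple of $e^{-v^2/(2\tau)}\sinh(\zeta v)$, hence is positive and log-concave on $(0,\infty)$. In particular, $I_+-I_-=\int_{|x-\tau|}^{x+\tau}D(v)\,dv>0$. We claim that both terms in
$$\frac{b_-}{b_+-b_-}=\frac1{I_+/I_--1}+\frac J{I_+-I_-}$$
are non-increasing in $x$.

The ratio $I_+/I_-$ is the average of the increasing function $e^{2\zeta v}$ over $[x-\tau,x+\tau]$ with respect to the fixed weight $\varphi(-v)$. It is therefore non-decreasing in $x$. For the second term, $\varphi(v)+\varphi(-v)=D(v)\coth(\zeta v)$ gives
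$$\frac J{I_+-I_-}=\int_0^{\delta(x)}\coth\big(\zeta(x+\tau+u)\big)\bigg(\int_0^{2\min(x,\tau)}\frac{D(x+\tau-v)}{D(x+\tau+u)}\,dv\bigg)^{-1}du.$$
By log-concavity, the inner integrand is non-decreasing in $x$, and so is the inner range of integration. Since $\delta$ and $\coth$ are decreasing, the claim follows.

Thus $b_-/b_+$ is positive and non-increasing on $(0,\infty)$, equals one on $(0,\tau]$, and is smaller than one beyond $\tau$. By (4), $B_2(s)/B_1(s)$ is the mean of $b_-/b_+$ under the density proportional to
$$r\mapsto b_+(r)\exp\big(-(\log s-r-E[T])^2/(2\tau)\big).$$
These densities increase with $s$ in the likelihood ratio order, which proves the lemma. $\square$

We can now compare the derivatives of $p$ with respect to two coefficients of the same sign.

**Lemma 4.** *Assume (A) or (B). Let $a$ have entries of both signs, and let $a_i>a_j>0$ or $a_i<a_j<0$. If $\min\{\psi_a(a_i),\psi_a(a_j)\}<\psi_a(0)$, then $\psi_a(a_i)<\psi_a(a_j)$.*

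**Proof of Lemma 4.** By symmetry, we may assume that $a_i>a_j>0$. We will either obtain the conclusion directly or find $\rho\in(0,1)$ such that
$$\psi_a(a_j)\geq\rho\,\psi_a(a_i)+(1-\rho)\,\psi_a(0).\tag{5}$$
This suffices: if $\psi_a(a_i)\geq\psi_a(a_j)$, then (5) forces $\psi_a(a_j)\geq\psi_a(0)$, contrary to the hypothesis.

*Case (A).* Put $g(y)=f_a(-y)$ for $y>0$. For some $y_0\geq0$, $g$ is non-decreasing on $(0,y_0)$ and non-increasing on $(y_0,\infty)$. If $y_0=0$, then $g(a_ix)\leq g(a_jx)$ for all $x>0$. The two sides have different integrals, namely $P[S_a<0]/a_i$ and $P[S_a<0]/a_j$. As $\kappa>0$, we get $\psi_a(a_i)<\psi_a(a_j)$.

Let now $y_0>0$. By (A), $R(y)=K(y/a_j)/K(y/a_i)$ is non-increasing, and $\rho:=R(y_0)\in(0,1)$. For $\lambda>0$, the set $\{g>\lambda\}$ is, up to a null set, either empty or an interval $(u,v)$ with $0\leq u\leq y_0\leq v<\infty$. Moreover, $u=0$ if $\lambda<g(0+)$. From $R(u)\geq\rho\geq R(v)$ and $K(0)=m$, we get
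$$K(u/a_j)-K(v/a_j)\geq\rho\,\{K(u/a_i)-K(v/a_i)\}+(1-\rho)\,m\,\mathbb I[u=0].$$
For $c>0$, we have $K(u/c)-K(v/c)=\int_0^\infty\kappa(x)\mathbb I[g(cx)>\lambda]\,dx$. Integrating over $\lambda$ and using $mg(0+)\geq\psi_a(0)$ yields (5).

*Case (B).* Let $W=a_iV_i+a_jV_j$. The variable $W-S_a$ is independent of $W$. Since $a$ has a negative entry, it is non-degenerate and is positive with positive probability. Its density $g$ is unimodal, with mode $s_0$ say. Like a lognormal density, $g$ is continuously differentiable on $\mathbb R$ with an integrable derivative.

From $f_a(s)=E[g(W-s)]$ and (3), we obtain $\psi_a(0)=mE[g(W)]$ and $\psi_a(a_\ell)=E[V_\ell\, g(W)]$ for $\ell=i,j$. Hence
$$\psi_a(a_\ell)-\psi_a(0)=\int_0^\infty g'(s)B_\ell(s)\,ds,\qquad B_\ell(s)=E[(V_\ell-m)\mathbb I[W>s]].$$
If $s_0\leq0$, then $g'$ is nonpositive and not identically zero on $(0,\infty)$. As $B_i>B_j$ by Lemma 3, we get $\psi_a(a_i)<\psi_a(a_j)$. If $s_0>0$, take $\rho=B_j(s_0)/B_i(s_0)$. Lemma 3 gives $\rho\in(0,1)$ and $(B_j-\rho B_i)\,g'\geq0$ on $(0,\infty)$, which implies (5). $\square$

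The last lemma solves the minimization problem when the position of the largest coefficient is prescribed. It does not require $w_1$ to be minimal.

**Lemma 5.** *Assume (A) or (B). Let $\theta=(1-t)\mu+te_1$ with $t\in[0,1)$, and let*
$$C=\{a\neq0:\ a'\theta=0,\ a_1=\max_ia_i\}.$$
*Then $p(a)\geq P[X_1\geq\theta_1]$ for all $a\in C$, with equality if and only if $a_2=\cdots=a_k$.*

**Proof of Lemma 5.** As $\theta$ has positive entries, every $a\in C$ satisfies $a_1>0>\min_ia_i$. If $a_2=\cdots=a_k$, then $a'X=(a_1-a_2)(X_1-\theta_1)$, so $p(a)=P[X_1\geq\theta_1]$. Being continuous and invariant under positive scaling, $p$ attains its minimum over $C$. It remains to show that any minimizer $a$ has $a_2=\cdots=a_k$.

Let $a_\ell$ be a smallest entry of $a$, and suppose that $a_j>a_\ell$ for some $j\neq1$. Put $\omega_i=w_i/\theta_i$, so that $\omega_1\leq\omega_2=\cdots=\omega_k$. For each of the pairs $(r,s)=(1,\ell),(\ell,j),(1,j)$, the path
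$$a^\varepsilon=a+\varepsilon(e_r/\theta_r-e_s/\theta_s)$$
stays in $C$ for small $\varepsilon\geq0$. By Lemma 2(ii), whenever $a^\varepsilon_ra^\varepsilon_s\neq0$,
$$\frac d{d\varepsilon}p(a^\varepsilon)=\omega_r\,\psi_{a^\varepsilon}(a^\varepsilon_r)-\omega_s\,\psi_{a^\varepsilon}(a^\varepsilon_s).\tag{6}$$
For the path $(1,\ell)$, this derivative must be nonnegative at zero. Together with Lemma 2(iv), this gives
$$\psi_a(a_\ell)\leq\psi_a(a_1)\qquad\text{and}\qquad\psi_a(a_\ell)<\psi_a(0).\tag{7}$$

Suppose first that $a_j\leq0$, and follow the path $(\ell,j)$. For small $\varepsilon>0$, we have $a^\varepsilon_\ell<a^\varepsilon_j<0$. By (7) and Lemma 2(i) and (iii), we also have $\psi_{a^\varepsilon}(a^\varepsilon_\ell)<\psi_{a^\varepsilon}(0)$. Lemma 4 then makes (6) negative for all small $\varepsilon>0$. Since $p$ is continuous, this contradicts minimality.

Hence $a_j>0$. The derivative at zero along the path $(\ell,j)$ is nonnegative, so $\psi_a(a_j)\leq\psi_a(a_\ell)$. By (7),
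$$\psi_a(a_j)\leq\psi_a(a_1)\qquad\text{and}\qquad\psi_a(a_j)<\psi_a(0).$$
Follow now the path $(1,j)$. For small $\varepsilon>0$, we have $a_1^\varepsilon>a_j^\varepsilon>0$ and, as before, $\psi_{a^\varepsilon}(a_j^\varepsilon)<\psi_{a^\varepsilon}(0)$. Lemma 4 and $\omega_1\leq\omega_j$ again make (6) negative for all small $\varepsilon>0$, a contradiction. $\square$

**Proof of Theorem 2.** Put $\theta^{(i)}=(1-t)\mu+te_i$ and $q_i=P[X_i\geq(1-t)w_i/\bar w+t]$. Multiples of $1_k$ give halfspaces of probability one. Take any other $u$, and let $u_i$ be a largest entry. Then $u'\theta^{(i)}\geq u'\theta^{(1)}$. Apply Lemma 5 to $a=u-(u'\theta^{(i)})1_k$, with the index $i$ in the role of $1$, to get
$$P[u'X\geq u'\theta^{(1)}]\geq P[u'X\geq u'\theta^{(i)}]\geq q_i.\tag{8}$$
The last inequality is strict unless all $u_j$, $j\neq i$, coincide.

If $w_i=w_1$, then $q_i=q_1$. If $w_i>w_1$, we are under (A). Consider then the three-component model $\tilde X$ with the same $\kappa$ and with parameters $(w_1,\ w_i-w_1,\ \bar w-w_i)$. The variables $\tilde X_1$ and $\tilde X_1+\tilde X_2$ are distributed as $X_1$ and $X_i$, respectively. Lemma 5, applied in this model to
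$$a=(1,1,0)'-\big((1-t)w_i/\bar w+t\big)1_3,$$
gives $q_i>q_1$.

The left-hand side of (8) is therefore at least $q_1$, a value attained at $u=e_1$. For $t=0$, the first inequality in (8) is an equality, and the description of the minimizing halfspaces follows. $\square$

**Proof of Theorem 1.** Theorem 2, with all $w_i=1$ and $t=0$, gives the depth of $\mu_k$ and the minimizing halfspaces. Points outside $\mathcal D_k$ have depth zero. Any $\theta\in\mathcal D_k\setminus\{\mu_k\}$ has an entry $\theta_i>1/k$. Since $X$ has support $\mathcal D_k$, we get $HD(\theta,P_{k,F})\leq P[X_i\geq\theta_i]<h_{k,F}$. $\square$

Two consequences for $F\in\mathcal G$ are worth recording. First, the maximal depth is strictly decreasing in $k$. Indeed, under $P_{k+1,F}$, the halfspace $\{kx_1\geq x_1+\cdots+x_k\}$ has $\mu_{k+1}$ on its boundary and has probability $h_{k,F}$, but it is not minimizing. By the law of large numbers, $h_{k,F}$ tends to $P[V_1\geq m]$.

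Second, any $\theta\in\mathcal D_k$ is a convex combination of the points $(1-t)\mu_k+te_i$ with $t=1-k\min_i\theta_i$. Convexity of the depth regions and Theorem 2 give
$$P\big[X_1\geq1-(k-1)\min_i\theta_i\big]\ \leq\ HD(\theta,P_{k,F})\ \leq\ P\big[X_1\geq\max_i\theta_i\big].\tag{9}$$
The bounds coincide on the $k$ segments joining $\mu_k$ to the vertices.

The class $\mathcal G$ does not contain $\mathcal F$. Our last result shows that no class on which (2) holds for all $k$ can do so. It also shows that self-decomposability alone is not enough.

**Theorem 3.** *(i) For every $k\geq8$, there is $F\in\mathcal F$ with $HD(\mu_k,P_{k,F})<h_{k,F}$.*

*(ii) For every $\eta>0$, there is $\kappa\in\mathcal K$ such that $F=F_\kappa$ belongs to $\mathcal F$ and, for all large $k$, $HD(\mu_k,P_{k,F})<\eta$ while $h_{k,F}>1/3$.*

**Proof of Theorem 3.** (i) Let $F$ have density $1-\varepsilon$ on $(0,1)$ and $\varepsilon$ on $(1,2)$, where $0<\varepsilon<1/2$. Then $F\in\mathcal F$. Write $V_i=\frac12+U_i+N_i$, with $U_i$ uniform on $(-\frac12,\frac12)$ and $N_i$ Bernoulli$(\varepsilon)$, all independent. If $a\neq0$ and $\sum_ia_i=0$, symmetry of $a'U$ gives
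$$P[a'V\geq0]=\tfrac12+\varepsilon L(a)+O(\varepsilon^2),\qquad L(a)=\sum_{i=1}^k\Big(P[a'U\geq-a_i]-\tfrac12\Big).$$

For $a=(k-1,-1,\ldots,-1)'$, the left-hand side is $h_{k,F}$. Here $|a'U|\leq k-1$, and the density of $a'U$ is at most $1/(k-1)$. Hence $L(a)\geq\frac12-1=-\frac12$.

Now put $n=k-2\geq6$ and $b=(n/2,n/2,-1,\ldots,-1)'$. The first two terms of $L(b)$ are strictly smaller than $\frac12$, since $b'U$ has support $[-n,n]$. The inequality $P[U_1+U_2\geq v]\leq(1-v)^2/2$ holds for every real $v$, so
$$P[b'U\geq1]\leq\frac12E\Big[\Big(1-\frac2n(1+U_3+\cdots+U_k)\Big)^2\Big]=\frac12-\frac2n+\frac2{n^2}\Big(1+\frac n{12}\Big).$$
Therefore $L(b)<-\frac56+\frac2n\leq-\frac12\leq L(a)$. For small $\varepsilon$, we obtain $HD(\mu_k,P_{k,F})\leq P[b'V\geq0]<h_{k,F}$.

(ii) For $0<\varepsilon<1$, let $F$ be the law of $V=G_{1-\varepsilon}+G_\varepsilon/(20\varepsilon)$, where the $G$'s are independent unit-scale gamma variables with the indicated shapes. Then $F=F_\kappa$ with
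$$\kappa(x)=(1-\varepsilon)e^{-x}+\varepsilon e^{-20\varepsilon x},\qquad m=1.05-\varepsilon.$$
The standard exponential variable $G_{1-\varepsilon}+G_\varepsilon$ is independent of $V/(G_{1-\varepsilon}+G_\varepsilon)$. Thus $F$ is a scale mixture of exponential laws and belongs to $\mathcal F$. As $\varepsilon\to0$, the Laplace transform $(1+s/\varepsilon)^{-\varepsilon}$ of $G_\varepsilon/\varepsilon$ tends to one, so $F$ converges weakly to the standard exponential law.

Choose $n$ so that the average of $n$ independent standard exponential variables exceeds $1.05$ with probability less than $\eta$. Write $\bar V_n=n^{-1}\sum_{i\leq n}V_i$. Since $e^{-1.05}>1/3$, we can fix $\varepsilon$ so small that $P[\bar V_n\geq m]<\eta$ and $P[V_1\geq m]>1/3$. As $k\to\infty$,
$$HD(\mu_k,P_{k,F})\leq P[\bar V_n\geq\bar V_k]\to P[\bar V_n\geq m],\qquad h_{k,F}\to P[V_1\geq m],$$
which completes the proof. $\square$

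## 4. Numerical illustration

For the Dirichlet distribution with arbitrary parameters $\alpha_1,\ldots,\alpha_k$, of sum $\bar\alpha$ and minimum $\alpha_*$, Theorem 2 shows that the mean has depth
$$P\big[\mathrm{Beta}(\alpha_*,\bar\alpha-\alpha_*)\geq\alpha_*/\bar\alpha\big].$$
The table evaluates this in the symmetric case with $k=3$ and compares it with the Grünbaum-type bound of Section 1. The last row settles a case that Paindaveine and Van Bever (2017) examined by simulation.

| $\alpha$ | Maximal depth | Grünbaum-type lower bound |
|---|---|---|
| $1/2$ | $1-3^{-1/2}\approx0.4226$ | not applicable |
| $1$ | $4/9\approx0.4444$ | $0.4444$ |
| $2$ | $112/243\approx0.4609$ | $0.4019$ |
| $4$ | $83712/177147\approx0.4726$ | $0.3840$ |

As $\alpha\to\infty$, the maximal depth tends to $1/2$, whereas the bound tends to $1/e$. In the logistic-normal model with $\mathrm{Var}[\log V_1]=\sigma^2$, the maximal depth decreases from $1/2$ at $k=2$ to $\Phi(-\sigma/2)$ as $k\to\infty$, where $\Phi$ is the standard normal distribution function.

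Some questions remain. We do not know whether (2) holds throughout $\mathcal F$ for $4\leq k\leq7$, nor whether lognormal laws satisfy (A). Off the segments of Theorem 2, we have the bounds (9) in the permutation-invariant case, but no closed form for the depth.
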